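# The Worst Input–State Dependence for the Gaussian Channel with Two-sided State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anzabi-Nezhad, Hodtani and Molavi Kakhki found the capacity of a Gaussian channel with two-sided state information when the correlation between the input and the transmitter's state is prescribed. We keep the states and the noise jointly Gaussian, and prescribe the whole joint law of input and state. It may be any finite-power law on blocks of any length.

Let $\bar C$ be the rate available when the receiver also knows the transmitter's state. With enough shared randomness, we prove that the capacity is at least $\bar C-\frac12\log(2-e^{-2\bar C})$. Over all block lengths, this is the exact worst case for every value of $\bar C$. We also find the exact worst case at every positive rate of shared randomness. A second theorem shows that, for a given conditional entropy of the input, Gaussian dependence gives the smallest capacity. Both lower bounds come from a nonlinear version of Costa's auxiliary variable. The first extends to every state-dependent channel with additive white Gaussian noise and finite received power.

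## I. Introduction

Gel'fand and Pinsker [2] found the capacity of a channel whose state is known non-causally at the transmitter. Costa [3] showed that additive Gaussian interference known in this way costs nothing, and Cover and Chiang [4] allowed state information at both ends. Anzabi-Nezhad, Hodtani and Molavi Kakhki [1] studied the channel
$$Y=X+S_1+S_2+Z,\tag{1}$$
where the transmitter knows $S_1$, the receiver knows $S_2$, and both states are correlated with the noise $Z$. Unusually, they made the correlation $\rho_{XS_1}$ part of the definition of the channel.

### Motivations

*First motivation.* Only the correlation is fixed in [1]. The rest of the law of $(X,S_1)$ is optimized, and the optimum is Gaussian. But a system that imposes a dependence on the transmitter need not impose a Gaussian one. At the Gaussian law, the capacity of [1] can be written as
$$\frac12\log\Big(1+\frac PN\,e^{2I(S_1S_2;Z)-2I(X;S_1)}\Big).\tag{2}$$
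This expression makes sense for other laws, and we ask what it says about them.

*Second motivation.* The converse in [1] reveals $S_1$ to the receiver, and for the Gaussian law this changes nothing. For another law, the state may determine the transmitter's power, its constellation or even its codebook. Revealing $S_1$ may then help. How much of the informed receiver's rate is guaranteed without it, and which dependence is the worst?

### Our Work

Theorem 1 answers the second question. If the informed receiver's rate is $\frac12\log(1+\gamma)$, the worst capacity over finite-power dependences of all block lengths is
$$\frac12\log\Big(1+\frac{\gamma^2}{1+2\gamma}\Big).$$
The theorem also gives the worst case when the randomness shared by the terminals is limited.

Theorem 2 answers the first question. Among all dependences with a Gaussian input of power $P$ and a given finite $I(X;S_1)$, expression (2) is the minimum capacity. In [1] it appears as the maximum for a given correlation.

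### Paper Organization

Section II reviews earlier bounds. Section III defines the channel and derives the theorems from five lemmas. Section IV gives consequences, Section V concludes, and the Appendix proves the lemmas. Logarithms are natural.

## II. A Review of Related Work

### A. The Gaussian dependence

The Cover–Chiang capacity is the supremum of $I(U;Y,S_2)-I(U;S_1)$. Consider (1) with input power $P$, noise power $N$, and Markov chains $X\to S_1\to S_2$ and $X\to(S_1,S_2)\to Z$. It is shown in [1] that the linear choice $U=X+\alpha S_1$ is optimal and gives (2), with $e^{-2I(X;S_1)}=1-\rho_{XS_1}^2$.

### B. Bounds for other laws

Consider $V+Z_0$, where $Z_0$ is unit Gaussian noise and the signal $V$ depends on the transmitter's state $S$. Let $p=E\,\mathrm{Var}(V|S)$, let $\Gamma$ be the conditional entropy power of $V$, and write $I(V;V+Z_0|S)=\frac12\log(1+\gamma)$. Then $\Gamma\le\gamma\le p$.

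Linear auxiliary variables for non-Gaussian inputs are used by Erez, Shamai and Zamir [5] and by Bergel, Yellin and Shamai [6]. With a second-moment estimate they give the rate
$$\tfrac12\log(\Gamma/p+\Gamma).\tag{3}$$
One can also add an independent copy of the noise to $U$. This is the channel counterpart of Zamir's half-bit argument for Wyner–Ziv coding [7], and it gives
$$\tfrac12\log(1+\gamma)-\tfrac12\log\frac{1+2p}{1+p}.\tag{4}$$
The variance $p$ can be arbitrarily large for given $\Gamma$ or $\gamma$, so both rates can be negative. Our theorems replace $p$ by $\Gamma$ in (3) and by $\gamma$ in (4), and show that the resulting bounds are sharp. For non-Gaussian noise, Cohen and Zamir [8] showed that the loss against an informed receiver can be unbounded.

### C. Exact laws and shared randomness

Codes that reproduce a prescribed law using a shared key appear in steganography [9] and in strong coordination [10]. Jeon, Lee and Lim [11] treat a Gaussian watermarking model with an exact law and a finite key, using a noisy version of Costa's variable. Lemma 1 and the key-rate formula for Gaussian dependence belong to this line of work, and we claim no novelty for them.

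### D. Tools

For $V\in\mathbb R^k$ with $E|V|^2<\infty$, put $\mathsf{EP}(V|S)=e^{2h(V|S)/k}/(2\pi e)$. If $G$ is standard normal and independent of $(V,S)$, the conditional entropy power inequality [12] states that
$$\mathsf{EP}(V+\sqrt d\,G\,|\,S)\ge \mathsf{EP}(V|S)+d.\tag{5}$$

Our use of the Knothe–Rosenblatt map is inspired by Rioul's proof of the entropy power inequality [13]. The Lipschitz estimate (14) below is the reverse isoperimetric inequality for the heat semigroup [14]. We also use the Gaussian bottleneck function
$$B(g,J)=\frac12\log\frac{1+g}{1+ge^{-2J}},\qquad g,J\ge0,$$
familiar from relays that do not know the codebook [15]. It is nondecreasing in $g$, and $0\le\partial B/\partial J\le1$.

## III. Capacity Theorems for a Prescribed Input–State Law

### A. Definition of the Channel

The channel has the following properties (PL for prescribed law).

**PL.1** The triples $(S_1,S_2,Z)$ are i.i.d., zero mean and jointly Gaussian with nonsingular covariance, and $EZ^2=N$. The output is (1).

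**PL.2** A *coupling of order $k$* is given. This is a conditional law $p(x|s_1)$ of $k$ successive inputs given the corresponding $k$ transmitter states, with $E|X|^2<\infty$. From now on $X,S_1,S_2,Y$ denote blocks of length $k$, and $X\to S_1\to(S_2,Z)$. This chain is equivalent to the two chains of [1].

**PL.3** A code uses $n$ blocks, a uniform message $M$ with at least $e^{nkR}$ values, and a uniform key $K$ with at most $e^{nkR_0}$ values. The message and key are independent of each other and of the states and noise. The encoder sees $(M,K,S_1^n)$ and may randomize privately. The decoder sees $(K,Y^n,S_2^n)$.

**PL.4** The $n$ blocks of $(X^n,S_1^n)$ must be exactly i.i.d. with the law in PL.2.

For $0<R_0<\infty$, let $C(R_0)$ be the supremum of the rates $R$ attainable with vanishing average error probability. Put $C=C(\infty)=\sup_{R_0}C(R_0)$.

Write $Z=\beta_1S_1+\beta_2S_2+\sqrt\nu\,Z_0$, where $Z_0$ is standard normal and independent of $(X,S_1,S_2)$. In terms of one letter, $\nu=Ne^{-2I(S_1S_2;Z)}$. The receiver can form
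$$\tilde Y=\frac{Y-(1+\beta_2)S_2}{\sqrt\nu}=V+Z_0,\qquad V=\frac{X+(1+\beta_1)S_1}{\sqrt\nu}.$$
Given $S_1$, the vectors $X$ and $V$ determine each other. Define $\bar C$, $\gamma$ and $\Gamma$ by
$$\bar C=\frac1kI(X;Y|S_1,S_2)=\frac1kI(V;\tilde Y|S_1)=\frac12\log(1+\gamma),\qquad \Gamma=\mathsf{EP}(V|S_1)=\frac{\mathsf{EP}(X|S_1)}{\nu}.$$

We call a coupling *Gaussian with parameter $g$* if $V=m(S_1)+V_0$ for some function $m$, where $V_0\sim\mathcal N(0,gI_k)$ is independent of $S_1$. Then $\gamma=\Gamma=g$. The optimal law of [1] is of this kind.

An auxiliary variable $U$ is *admissible* if $U\to(X,S_1)\to(Y,S_2)$ and $I(U;X,S_1)<\infty$. For such $U$ put
$$R(U)=\frac1k\big[I(U;Y,S_2)-I(U;S_1)\big],\qquad J(U)=\frac1kI(U;X|S_1).$$
Given $S_1$, the state $S_2$ is independent of $(U,X,Z_0)$. Hence
$$kR(U)\le I(U;Y,S_2|S_1)=I(U;\tilde Y|S_1)\le k\bar C.\tag{6}$$

### B. The Worst-Case Capacity of the Channel

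**Theorem 1.** *Under PL.1–PL.4, for every coupling and every $0<R_0\le\infty$,*
$$C(R_0)\ge\Psi(\gamma,R_0):=\frac12\log\Big(1+\gamma\min\Big\{1-e^{-2R_0},\ \frac{\gamma}{1+2\gamma}\Big\}\Big).\tag{7}$$
*For every covariance in PL.1 and every $\gamma_0>0$, the infimum of $C(R_0)$ over couplings of all orders with $\gamma\ge\gamma_0$ equals $\Psi(\gamma_0,R_0)$. In particular,*
$$\psi(\bar C)\le C\le\bar C,\qquad \psi(c):=c-\tfrac12\log(2-e^{-2c}).\tag{8}$$

**Theorem 2.** *Under PL.1–PL.4, for every coupling and every $0<R_0\le\infty$,*
$$C(R_0)\ge\tfrac12\log\big(1+\Gamma(1-e^{-2R_0})\big).\tag{9}$$
*Gaussian couplings attain equality. If $k=1$ and $\Gamma>0$, equality at any one value of $R_0$ forces the coupling to be Gaussian.*

The proofs use the following lemmas.

**Lemma 1 (coding lemma).** *For $0<R_0\le\infty$, $C(R_0)$ is the supremum of $R(U)$ over admissible $U$ with $J(U)-R(U)\le R_0$.*

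The proof is in Appendix A. In particular, $C$ is the Cover–Chiang expression with $p(x|s_1)$ held fixed.

**Lemma 2 (a general lower bound).** *Let $S$ take values in a standard Borel space. Let $V\in\mathbb R^k$ have finite power and not be a function of $S$. Let $G,Z_0$ be independent standard normal vectors, independent of $(V,S)$. For $d>0$ put*
$$W=V+\sqrt d\,G,\qquad \gamma_d=\mathsf{EP}(W|S)-d,\qquad J_d=\frac1kI(V;W|S)=\frac12\log\Big(1+\frac{\gamma_d}{d}\Big).$$
*There is a function $U_d$ of $(W,S)$ with $I(U_d;V,S)<\infty$ and $I(U_d;V|S)=kJ_d$, such that*
$$I(U_d;V+Z_0)-I(U_d;S)\ge kB(\gamma_d,J_d).\tag{10}$$
*For $k=1$, the inequality is strict unless $V-E[V|S]$ is Gaussian and independent of $S$.*

The proof is in Appendix B.

**Lemma 3 (upper bound for Gaussian couplings).** *For a Gaussian coupling with parameter $g$, every admissible $U$ satisfies $R(U)\le B(g,J(U))$.*

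**Lemma 4 (the state selects a codebook).** *If $0<\tau<\frac12\log(1+g)$, there is a sequence of couplings with $\bar C\to\tau$ and $\limsup C\le B(g,\tau)$.*

Both proofs are in Appendix C.

**Lemma 5 (equality with unlimited key).** *If $k=1$, $\Gamma>0$ and $C=\frac12\log(1+\Gamma)$, the coupling is Gaussian.*

The proof is in Appendix D.

*Proof of the theorems.* If $V$ is a function of $S_1$, then $\gamma=\Gamma=C=0$ and the bounds hold with equality. Otherwise apply Lemma 2 with $S=S_1$. The variable $U_d$ is admissible, $J(U_d)=J_d$, and $R(U_d)\ge B(\gamma_d,J_d)$.

By (5), $\gamma_d$ is nondecreasing in $d$ and $\gamma_d\ge\Gamma$. Also $\gamma_1=\gamma$. The function $J_d$ is nonincreasing while $J_d+\frac12\log d$ is nondecreasing, so $J_d$ is continuous. It tends to $0$ as $d\to\infty$, because $V$ has finite power. If $\Gamma>0$, it tends to $\infty$ as $d\to0$.

For $g,r>0$ and $c=\frac12\log(1+g(1-e^{-2r}))$, substitution gives
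$$B(g,c+r)=c,\qquad e^{2(c+r)}=(1+g)e^{2r}-g.\tag{11}$$
Suppose that some $d$ has $J_d=c+r$ and $\gamma_d\ge g$. Then $R(U_d)\ge c$ and $J(U_d)-R(U_d)\le r$. By Lemma 1,
$$C(r)\ge R(U_d)\ge c.\tag{12}$$

*The bound (7).* Take $g=\gamma$ and $r=\min\{R_0,R^*(\gamma)\}$, where
$$R^*(\gamma)=\frac12\log\frac{1+2\gamma}{1+\gamma}.$$
Then $c=\Psi(\gamma,R_0)$, and (11) gives $c+r\le J_1$. So some $d\ge1$ has $J_d=c+r$. For this $d$ we have $\gamma_d\ge\gamma$, and (12) applies. Taking $R_0=\infty$ and using (6) gives (8).

*The bound (9).* We may assume $\Gamma>0$. For finite $R_0$ take $g=\Gamma$ and $r=R_0$. Some $d>0$ has $J_d=c+r$, and (12) applies. If $k=1$ and the coupling is not Gaussian, Lemma 2 makes the bound strict. For $R_0=\infty$, the bound follows by taking a limit, and strictness is Lemma 5.

*Gaussian couplings.* If $J(U)\le R(U)+R_0$, Lemma 3 gives $R(U)\le B(g,R(U)+R_0)$. This rearranges to $e^{2R(U)}\le1+g(1-e^{-2R_0})$. So (9) is an equality, and Theorem 2 is proved.

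*Sharpness of (7).* If $R_0\le R^*(\gamma_0)$, the Gaussian coupling with parameter $\gamma_0$ attains $\Psi(\gamma_0,R_0)$. Otherwise apply Lemma 4 with
$$\tfrac12\log(1+\gamma_0)<\tau<\tfrac12\log(1+g).$$
Its couplings eventually have $\gamma\ge\gamma_0$, and $C(R_0)\le C$. As $g\downarrow\gamma_0$,
$$B(g,\tau)\to\frac12\log\frac{(1+\gamma_0)^2}{1+2\gamma_0}=\Psi(\gamma_0,R_0).\qquad\blacksquare$$

**Remark.** For $R_0>R^*(\gamma_0)$, sharpness uses orders $k\to\infty$. We do not determine the infimum at a fixed order in that range.

## IV. Interpretations and Numerical Results

### A. The Effect of the Input–State Dependence

**Corollary 1.** *Let $k=1$, $X\sim\mathcal N(0,P)$ and $I(X;S_1)<\infty$. Then $C$ is at least (2). Equality holds exactly when $X-E[X|S_1]$ is Gaussian and independent of $S_1$.*

This is Theorem 2 with $h(X|S_1)=h(X)-I(X;S_1)$. In the language of [1], a nat of input–state dependence never costs more effective SNR than a nat of "re-cognition" of the noise provides.

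**Corollary 2.** *Under the peak constraint $|X|\le x_{\max}$, the channel PL.1 supports every rate below*
$$\frac12\log\Big(1+\frac{2x_{\max}^2}{\pi e\,\nu}\Big).$$

To see this, apply Theorem 2 with $X$ uniform and independent of $S_1$, and then fix the best value of the key. Thus the entropy-power bound for the interference-free peak-limited channel survives interference of any strength. The closed-form bound (3), which for this input is the scalar lattice bound of [5], has $6/(\pi e)$ in place of the $1$.

### B. The Value of the State at the Receiver

The bound (8) also holds when the input law is optimized. Consider any channel $Y=f(X,S)+Z_0$ in $\mathbb R^k$, with an arbitrary i.i.d. state and independent standard normal noise. Fix any set of laws $p(x|s)$, each with $E|f(X,S)|^2<\infty$. Taking suprema over this set, and over $U\to(X,S)\to Y$ with $I(U;S)<\infty$, put
$$C_T=\frac1k\sup\,[I(U;Y)-I(U;S)],\qquad C_{TR}=\frac1k\sup I(X;Y|S).$$
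These are the capacity expressions for non-causal state at the transmitter and for state at both ends. The class includes fading known only to the transmitter, and noisy memories with stuck cells.

**Corollary 3.** *If $C_{TR}<\infty$, then $C_T\ge\psi(C_{TR})$. Conversely, for all $c,\epsilon>0$ there is such a channel in some dimension $k$, with a finite unconstrained input alphabet and bounded $f$, for which $C_{TR}\ge c$ and $C_T\le\psi(c)+\epsilon$.*

*Proof.* The bound is Lemma 2 with $V=f(X,S)$ and $d=1$, since $B(\gamma_1,J_1)=\psi(J_1)$ and $\psi$ is continuous.

For the converse take $c<\tau<\frac12\log(1+g)$. Let $S=(v_1,\dots,v_L)$ consist of $L=\lfloor e^{k\tau}\rfloor$ independent points, uniform in the ball of radius $\sqrt{kg}$. Let $V=f(X,S)=v_X$. Shannon's random coding theorem for this ensemble [16] and Fano's inequality give $C_{TR}\to\tau$ as $k\to\infty$.

Now take any $p(u,x|s)$. For fixed $x$, the point $v_x$ is a function of $S$, and it is uniform under the law of $S$. Data processing for divergence gives
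$$h(V|U)\ge h(v_X|U,X)\ge\log\mathrm{Vol}-I(U,X;S)\ge\log\mathrm{Vol}-I(U;S)-k\tau.$$
The ball has $\log\mathrm{Vol}=\frac k2\log(2\pi eg)-o(k)$, and $h(Y)\le\frac k2\log(2\pi e(1+g))$. By (5),
$$I(U;Y)\le kB\big(g,\ \tau+I(U;S)/k+o(1)\big).$$
Since $\partial B/\partial J\le1$, we get $C_T\le B(g,\tau)+o(1)$. Finally let $g\downarrow e^{2c}-1$. ∎

The table gives values in bits. The middle row is all that (4) guarantees from $\bar C$ alone.

| $\bar C$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| half-bit bound | 0 | 0 | 0.5 | 1.5 | 3.5 |
| exact worst case $\psi(\bar C)$ | 0.065 | 0.208 | 0.596 | 1.523 | 3.501 |

At low rates, $\psi(c)\sim2c^2$ in nats, so the guaranteed rate is quadratic in the informed receiver's rate. At high rates the loss tends to half a bit, so that constant cannot be reduced.

## V. Conclusion

We determined the worst prescribed input–state dependence for the channel of [1] in two senses. For a given conditional entropy of the input, it is Gaussian. For a given informed-receiver rate, it is Gaussian up to the key rate $R^*$, which is always below half a bit. Above that key rate, the infimum is approached by letting the state select a long random codebook.

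## VI. Appendix

### Appendix A. Proof of Lemma 1

Treat a block as one letter and measure rates per block. Write $S=S_1$, $A=(X,S_1)$ and $O=(Y,S_2)$, and call the stated supremum $F(R_0)$. It is finite by (6) and concave by time sharing, so it is continuous on $(0,\infty)$. It suffices to treat finite $R_0$.

*Achievability.* We use the soft covering lemma for general alphabets [17, Sec. VII]. Draw at least $e^{nr}$ codewords i.i.d. from $P_U^n$, with $r>I(U;A)$, and send a uniformly chosen one through $P_{A|U}^n$. The lemma says that the expected total variation between the output law and $P_A^n$ tends to zero.

By continuity of $F$, it is enough to consider $U$ with $R(U)>0$ and
$$J(U)-R(U)=I(U;A)-I(U;O)<R_0.$$
Put $R_1=I(U;S)+\epsilon$ and $R=R(U)-2\epsilon$. For small $\epsilon$,
$$R_1>I(U;S),\qquad R+R_1<I(U;O),\qquad R+R_0+R_1>I(U;A).$$
Draw codewords $u^n(m,l,j)$ whose three indices have rates $R,R_0,R_1$. Let $Q$ be the law under which the indices are uniform, $A^n$ is generated through $P^n_{A|U}$, and $O^n$ is generated through $P^n_{O|A}$. Soft covering and the random coding theorem give codebooks with three properties under $Q$:

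- The law of $(M,K,S^n)$ is within $o(1)$ in total variation of the required product law.
- The message is decodable from $(K,O^n)$ with error probability $o(1)$.
- The law of $A^n$ is within $o(1)$ of $P_A^n$.

Use the encoder $Q(x^n|m,l,s^n)$. By the first property, the resulting law of $(M,K,A^n,O^n)$ is within $o(1)$ of $Q$. Its $S^n$ marginal is exact. Given $S^n$, the encoder now replaces $X^n$ through a maximal coupling of its conditional law with $\prod_i p(x_i|s_i)$. This enforces PL.4 and changes the input with probability $o(1)$.

*Converse.* By PL.4 the pairs $(A_i,O_i)$ are i.i.d. Put $\Omega=(M,K)$ and $U_i=(\Omega,O^{i-1},S_{i+1}^n)$. Then $U_i\to A_i\to O_i$ and $I(U_i;A_i)\le H(\Omega)$. Independence across blocks gives
$$I(U_i;O_i)-I(U_i;S_i)=I(\Omega;O^i,S_{i+1}^n)-I(\Omega;O^{i-1},S_i^n),$$
$$I(U_i;X_i|S_i)\le I(\Omega;X_i,O_i|X^{i-1},O^{i-1},S^n).$$
The first line sums to $I(\Omega;O^n)$, because $\Omega$ is independent of $S^n$. The second sums to at most $H(\Omega)$.

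Let $U=(\iota,U_\iota)$ for an independent uniform index $\iota$. By Fano's inequality,
$$R(U)=\tfrac1nI(\Omega;O^n)\ge R-o(1),\qquad J(U)-R(U)\le\tfrac1nH(\Omega|O^n)\le R_0+o(1).$$
Continuity of $F$ completes the proof. ∎

### Appendix B. Proof of Lemma 2

Write $g=\gamma_d$ and $\tilde Y=V+Z_0$. Since $V$ is not a function of $S$, we have $J_d>0$ and so $g>0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

*Step 1: a map to the Gaussian law.* The conditional distribution function of $W_i$ given $(W^{i-1},S)$ is
$$F_i(w_i|w^{i-1},s)=\int\Phi\Big(\frac{w_i-v_i}{\sqrt d}\Big)\pi(dv),\qquad \pi(dv)\propto e^{-|w^{i-1}-v^{i-1}|^2/2d}\,P_{V|S}(dv|s).\tag{13}$$
It is smooth in $w$ and has a positive derivative in $w_i$. Put
$$t_i=\Phi^{-1}(F_i),\qquad T=t(W,S),\qquad D_i=\frac{\partial t_i}{\partial w_i}(W,S).$$
Given $(W^{i-1},S)$, the variable $T_i$ is standard normal. Hence $T\sim\mathcal N(0,I_k)$.

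The function $\eta=\phi\circ\Phi^{-1}$ is concave, because $\eta''=-1/\eta$. Differentiating (13) and using Jensen's inequality gives $\partial F_i/\partial w_i\le\eta(F_i)/\sqrt d$. Therefore
$$0<D_i\le1/\sqrt d.\tag{14}$$
The conditional density of $W$ given $S$, evaluated at $W$, is $\prod_i\phi(T_i)D_i$. Thus
$$\frac1k\sum_iE\log D_i=\frac{h(T)-h(W|S)}k=-\frac12\log(g+d).\tag{15}$$
Each $\log D_i$ is integrable, since it is bounded above and the sum is finite.

*Step 2: the auxiliary variable.* Define
$$a=\frac{\sqrt{g+d}}g,\qquad U_d=W+aT,\qquad \xi_i=aD_i,\qquad \xi_-=\frac1g,\qquad \xi_+=\frac1g+\frac1d.$$
Then $a^2=d\,\xi_-\xi_+$, and (14) and (15) become
$$0<\xi_i\le\sqrt{\xi_-\xi_+}<\xi_+,\qquad \frac1k\sum_iE\log\xi_i=\log\xi_-.\tag{16}$$
For each $s$, the map $w\mapsto w+a\,t(w,s)$ is a triangular diffeomorphism of $\mathbb R^k$ with Jacobian $\prod_i(1+\xi_i)$. Hence $I(U_d;V|S)=kJ_d$ and
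$$\frac1kh(U_d|S)=\frac12\log\big(2\pi e(g+d)\big)+\frac1k\sum_iE\log(1+\xi_i).\tag{17}$$
The same change of variables gives $h(U_d|V,S)\ge h(\sqrt d\,G)$. Since $U_d$ has finite power, $I(U_d;V,S)<\infty$.

*Step 3: the receiver's uncertainty.* We have $U_d-\tilde Y=\sqrt d\,G+aT-Z_0$. Given $(V,S,G^{i-1})$, the variable $T_i$ is a Lipschitz function of $G_i$ with derivative $\sqrt d\,D_i$. Gaussian integration by parts gives $E[G_iT_i]=\sqrt d\,ED_i$. Therefore
$$\frac1kE|U_d-\tilde Y|^2=\sigma^2+\frac{2d}k\sum_iE(\xi_i-\xi_-),$$
where
$$\sigma^2=1+d+a^2+\frac{2d}g=\frac{(1+g)(g+d+dg)}{g^2}.$$
Now use $h(U_d|\tilde Y)\le h(U_d-\tilde Y)$, the Gaussian maximum entropy bound, and $\log(1+x)\le x$. They give
$$\frac1kh(U_d|\tilde Y)\le\frac12\log(2\pi e\sigma^2)+\frac d{k\sigma^2}\sum_iE(\xi_i-\xi_-).\tag{18}$$

*Step 4: a scalar inequality.* Put
$$\Lambda(\xi)=\log(1+\xi)-\frac{d}{\sigma^2}\,\xi-\frac{a^2}{\sigma^2}\log\xi.$$
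Subtract (18) from (17). By (16), including the last term of $\Lambda$ does not change the sum below, so
$$\frac1k\big[I(U_d;\tilde Y)-I(U_d;S)\big]\ge\frac12\log\frac{(g+d)(1+\xi_-)^2}{\sigma^2}+\frac1k\sum_iE\big[\Lambda(\xi_i)-\Lambda(\xi_-)\big].$$
The first term on the right equals
$$\frac12\log\Big(1+\frac{g^2}{g+d+dg}\Big)=B(g,J_d).\tag{19}$$
For the second term, compute
$$\sigma^2\xi(1+\xi)\Lambda'(\xi)=-d\xi^2+\Big(1+\frac{2d}g\Big)\xi-a^2=d(\xi-\xi_-)(\xi_+-\xi).$$
So $\xi_-$ is the unique minimizer of $\Lambda$ on $(0,\xi_+]$. By (16), every $\xi_i$ lies in this interval. This proves (10).

*Step 5: equality for $k=1$.* Equality forces $D_1=(g+d)^{-1/2}$ almost surely. Since $W$ has a positive conditional density, $t(\cdot,s)$ is then affine with this slope for almost every $s$. So $W$ given $S=s$ is Gaussian with variance $g+d$. Dividing characteristic functions shows that $V$ given $S=s$ is Gaussian with variance $g$. ∎

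### Appendix C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We have $\mathsf{EP}(V|U,S_1)=ge^{-2J(U)}$. By (5), $\mathsf{EP}(\tilde Y|U,S_1)\ge1+ge^{-2J(U)}$. Since $\mathsf{EP}(\tilde Y|S_1)=1+g$, the claim follows from (6). ∎

*Proof of Lemma 4.* We build a coupling of order $k+1$. A prime denotes the first $k$ letters and a circle denotes the last, so that $S_1=(S',S^\circ)$.

Let $L=\lfloor e^{k\tau}\rfloor$. Since $S^\circ$ has no atoms, some measurable function of $S^\circ$ is a codebook $\mathcal C=(v_1,\dots,v_L)$ of independent $\mathcal N(0,gI_k)$ vectors. Let $\Theta$ be an independent uniform index, fix any real $\lambda$, and set
$$V=\lambda S_1+(v_\Theta,0).$$
Then $(k+1)\bar C=I(\Theta;v_\Theta+Z_0'|\mathcal C)$. Since $\tau<\frac12\log(1+g)$, the Gaussian random coding theorem and Fano's inequality show that this is $k\tau-o(k)$. Hence $\bar C\to\tau$.

Let $U$ be admissible and write $O=(Y,S_2)$. The vector $v_\Theta$ is $\mathcal N(0,gI_k)$ and independent of $S'$. So $(X',S')$ is a Gaussian coupling of order $k$ with parameter $g$. The conditional law of $O'$ given $(X,S_1)$ depends only on $(X',S')$, so $U$ is admissible for that coupling too. With $kJ'=I(U;X'|S')$, Lemma 3 gives
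$$I(U;O')-I(U;S')\le kB(g,J').\tag{20}$$
Given $S_1$, the input takes at most $L$ values. Hence $kJ'\le I(U;S^\circ|S')+k\tau$, and so
$$I(U;S^\circ|S')\ge k(J'-\tau)^+.\tag{21}$$
Given $S^\circ$, the observation $O^\circ$ is independent of $(U,O')$. Hence
$$I(U;O^\circ|O')\le I(S^\circ;O^\circ)=:\kappa.\tag{22}$$
The constant $\kappa$ is finite by PL.1 and does not depend on $k$. Combining (20)–(22) and using $0\le\partial B/\partial J\le1$,
$$(k+1)R(U)\le kB(g,J')-k(J'-\tau)^++\kappa\le kB(g,\tau)+\kappa.$$
Lemma 1 completes the proof. ∎

### Appendix D. Proof of Lemma 5

Write $S=S_1$. Since $\Gamma>0$, $V$ has conditional densities $f_s$. We first show that they are continuous.

By Lemma 2, (19) and the hypothesis, $\gamma_d^2\le\Gamma(\gamma_d+d+d\gamma_d)$. Since $\gamma_d\ge\Gamma$, this gives $\gamma_d\le\Gamma+(1+\Gamma)d$. Hence
$$I(G;V+\sqrt d\,G|S)=\frac12\log\frac{\gamma_d+d}\Gamma\le\frac{2+\Gamma}{2\Gamma}\,d.$$
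Any two densities satisfy $D(f\|q)\ge\|\sqrt f-\sqrt q\|_2^2$. So, given $S=s$, this mutual information is at least the variance of the $L^2$-valued random variable $\sqrt{f_s}(\cdot-\sqrt d\,G)$. With the unitary Fourier transform, that variance is
$$\int(1-e^{-d\omega^2})\,\big|\widehat{\sqrt{f_s}}(\omega)\big|^2d\omega.$$
Divide by $d$ and apply Fatou's lemma as $d\to0$. For almost every $s$ we get $\sqrt{f_s}\in H^1(\mathbb R)$, so $f_s$ has a continuous version.

Let $F_s$ be the distribution function of $f_s$. Then $t_s=\Phi^{-1}\circ F_s$ is continuously differentiable on the open interval $\{0<F_s<1\}$. Put $T=t_S(V)$, $D=t_S'(V)$ and $a=\Gamma^{-1/2}$. The variable $T$ is standard normal and independent of $S$. As in (15), $E\log D=\log a$.

The variable $U=V+aT+\sqrt d\,G$ is admissible. It satisfies
$$h(U|S)\ge h(V+aT|S)=h(V|S)+E\log(1+aD),\qquad E(U-\tilde Y)^2=1+a^2+d.$$
Letting $d\to0$ and then applying Jensen's inequality to $x\mapsto\log(1+ae^x)$,
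$$C\ge\frac12\log\frac\Gamma{1+a^2}+E\log(1+aD)\ge\frac12\log\big(\Gamma(1+a^2)\big)=\frac12\log(1+\Gamma).$$
That function is strictly convex, so the hypothesis forces $D=a$ almost surely.

For almost every $s$, the continuous function $t_s'$ therefore takes only the values $0$ and $a$ on an interval. It is not identically zero, so it equals $a$ throughout. Hence $V=m(S)+\sqrt\Gamma\,T$ for some function $m$. ∎
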